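\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\sh}{\hat{\sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of the Bayesian ``sandwich'' theorem\\ for discrete covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Szpiro, Rice and Lumley: in their model-robust Bayesian regression, the posterior mean and standard deviation agree asymptotically with the least-squares estimate and the Huber--White sandwich standard error. The setting is theirs. Observations are independent and identically distributed, the covariate takes finitely many values, and the priors are noninformative. At each covariate value the outcome has a finite variance, which must be nonzero for the posterior to be proper. The proof substitutes the weighted normal equations into themselves and evaluates two moments exactly. Its only limit theorem is the strong law of large numbers. It also improves the almost sure error in the standard deviation from $o(n^{-1})$ to the sharp order $O(n^{-3/2})$.
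\end{abstract}

\section{Introduction}\label{se:intro}

Standard errors for linear regression come in two common forms. The classical form relies on a linear mean and a constant variance. The sandwich form [Huber (1967); White (1980)] needs neither when the observations are sampled at random from a population. A Bayesian analysis of the usual Normal linear model reproduces the first form, and Li and Rice (2024) review Bayesian routes to the second.

We study the route taken by Szpiro, Rice and Lumley (2010), hereafter SRL. They model the covariate distribution and the conditional mean flexibly, and make inference about the best linear approximation to that mean. Their main theorem concerns a covariate with finitely many values and an outcome with two finite moments. It says that, almost surely, the posterior mean approaches the least-squares estimate and the posterior standard deviation is within $o(n^{-1})$ of the sandwich standard error. Their proof is in an online supplement, which we have not seen and do not use.

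Two things make this theorem more delicate than a Normal approximation. First, both standard deviations have order $n^{-1/2}$, so showing that their ratio tends to one bounds their difference only by $o(n^{-1/2})$. Second, the theorem is about moments, so we must account for the rare posterior draws in which the weighted design matrix is nearly singular.

The closest earlier calculations concern the Bayesian bootstrap of Rubin (1981). Lancaster (2006), Poirier (2011) and Taddy et al.\ (2016) linearize weighted least squares in the weights and find that the linear term has a sandwich covariance. This identifies the answer, but linearization alone does not give the rate. Second-order expansions of bootstrap variances were derived by Bose and Chatterjee (2002) and Chatterjee and Bose (2005). Theorem~3.3 of the latter paper covers general scalar estimating equations. It assumes more than eight moments, modifies the estimator on an exceptional set of weights, and bounds the error in probability. We share with its proof the observation that the linear and quadratic terms are nearly uncorrelated. The device of expanding an inverse matrix to approximate the moments of an estimator is older still [Nagar (1959)].

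In this paper we reduce SRL's theorem to one exact identity and two moments. The identity carries the uncertainty about the covariate distribution and about the conditional means together, as sums of independent centered terms. Nearly singular draws are controlled by the negative moments of the gamma distribution. We need no derivatives, no truncation, and no central limit theorem for the posterior or the bootstrap. The argument takes about a page, and under the same conditions it gives the stronger rate $O(n^{-3/2})$.

Section~\ref{se:notation} defines the quantities to be compared, and Section~\ref{se:discrete} describes the posterior and states the theorem. Section~\ref{se:extensions} treats constant outcomes and a fixed design matrix, and Section~\ref{se:disc} is a discussion. Complete proofs follow in the Supplement at the end of this paper.

\section{Notation and definitions}\label{se:notation}

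\subsection{Target of inference}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)$, where $x$ is a row vector in $\mathbb{R}^m$ and $y$ is real. We stack them into an $n\times m$ matrix $X$ and an $n$-vector $Y$. For a covariate distribution $\lambda$ and a conditional mean function $\phi$, the target is
\begin{equation}\label{eq:beta}
\beta=\argmin_{\alpha\in\mathbb{R}^m}\int\bigl(\phi(x)-x\alpha\bigr)^2\,\lambda(dx).
\end{equation}
Its least-squares estimate and the sandwich covariance estimate are
\[
b=(X^tX)^{-1}X^tY,\qquad V=(X^tX)^{-1}(X^t\Sigma X)(X^tX)^{-1},
\]
where $\Sigma$ is diagonal with entries $(Y_i-X_ib)^2$.

\subsection{Bayesian inference}

SRL use the working model $x\sim\lambda$, $y\mid x\sim N(\phi(x),\sigma^2(x))$, with a prior on $(\lambda,\phi,\sigma^2)$. The data need not be Normal. Equation~\eqref{eq:beta} turns the posterior for $(\lambda,\phi)$ into a posterior for $\beta$. Throughout, $E$ and $\Cov$ denote posterior moments given $X$ and $Y$. The Bayesian estimates are
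\[
\bh=E(\beta),\qquad \sh_{\beta_j}=\{\Cov(\beta)_{jj}\}^{1/2},\qquad j=1,\ldots,m.
\]

\section{Discrete covariates}\label{se:discrete}

Suppose that $x$ takes the values $\xi_1,\ldots,\xi_K$, each with positive probability, and that these vectors span $\mathbb{R}^m$. We call the observations with $X_i=\xi_k$ cell $k$, and denote its size, mean and sum of squares by
\[
n_k,\qquad \bar y_k,\qquad S_k=\sum_{i:X_i=\xi_k}(Y_i-\bar y_k)^2.
\]
Let $\lambda_k$, $\phi_k$ and $\sigma_k^2$ be the model's probability, mean and variance at $\xi_k$. SRL's prior density for these parameters is proportional to $\prod_k\lambda_k^{-1}\sigma_k^{-2}$, so the posterior density is proportional to
\[
\prod_{k=1}^K\lambda_k^{n_k-1}(\sigma_k^2)^{-n_k/2-1}
\exp\Bigl\{-\frac{S_k+n_k(\phi_k-\bar y_k)^2}{2\sigma_k^2}\Bigr\}.
\]
Integrating out $\phi_k$ leaves the factor $(\sigma_k^2)^{-(n_k+1)/2}\exp\{-S_k/(2\sigma_k^2)\}$. The posterior is therefore proper exactly when every cell is nonempty and has $S_k>0$. In that case $\lambda$ is Dirichlet, $h_k=S_k/(2\sigma_k^2)$ is gamma, and $\phi_k$ given $\sigma_k^2$ is $N(\bar y_k,\sigma_k^2/n_k)$. A posterior draw can be written as
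\begin{equation}\label{eq:draw}
\lambda_k=\frac{g_k}{g_1+\cdots+g_K},\qquad
\phi_k=\bar y_k+\eps_k,\qquad
\eps_k=N_k\Bigl(\frac{S_k}{2n_kh_k}\Bigr)^{1/2}.
\end{equation}
Here all the $g_k$, $h_k$ and $N_k$ are independent, $N_k$ is standard Normal, and $g_k$ and $h_k$ are unit-scale gamma variates with shapes $n_k$ and $(n_k-1)/2$. For $n_k\ge4$,
\begin{equation}\label{eq:eps}
E(\eps_k)=0,\qquad E(\eps_k^2)=\frac{S_k}{n_k(n_k-3)}.
\end{equation}

The following result, proved in the Supplement, contains Theorem~1 of SRL. They state \eqref{eq:mean} with error $o(1)$ and \eqref{eq:sd} with error $o(n^{-1})$.

\begin{theorem}\label{th:main}
In the discrete covariate model above, assume that $y$ has a finite, nonzero variance conditional on each value of $x$. Then, for almost every infinite sequence of observations,
\begin{align}
\bh-b&=O(n^{-1}),\label{eq:mean}\\
\Cov(\beta)-V&=O(n^{-2}),\label{eq:cov}\\
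\sh_{\beta_j}-V_{jj}^{1/2}&=O(n^{-3/2}),\qquad j=1,\ldots,m.\label{eq:sd}
\end{align}
\end{theorem}

SRL do not write out the conditions that the cell probabilities and variances be nonzero. If either fails, their posterior is improper for every $n$, so these conditions are implicit in their statement. Their requirement of four observations per cell holds automatically for large $n$.

The rate in \eqref{eq:sd} cannot be improved. In the model with only an intercept, $\sh_\beta^2=S_1/\{n(n-3)\}$ and $V=S_1/n^2$. Hence $n^{3/2}(\sh_\beta-V^{1/2})$ tends to $3/2$ times the standard deviation of $y$.

\section{Extensions}\label{se:extensions}

\subsection{Constant outcomes}

If $y$ is constant in cell $k$, we can replace the improper posterior by the convention $\phi_k=\bar y_k$, which is what \eqref{eq:draw} gives when $S_k=0$. The next result shows that SRL's rate cannot be extended to this case in general.

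\begin{theorem}\label{th:constant}
Allow zero conditional variances in Theorem~\ref{th:main}, and define the posterior by \eqref{eq:draw}. Then, almost surely, \eqref{eq:mean} and \eqref{eq:cov} hold and $\sh_{\beta_j}-V_{jj}^{1/2}=O(n^{-1})$. There is an example with $m=2$ and $K=3$ in which, almost surely, this difference is not $o(n^{-1})$ for $j=2$.
\end{theorem}

\subsection{Fixed design matrix}

For a fixed design, SRL define $\beta_{\mathrm{fixed}}$ by setting $\lambda_k=n_k/n$ in \eqref{eq:beta}. Their second theorem, stated next, follows from the same identity as their first.

\begin{theorem}\label{th:fixed}
For discrete covariates, suppose that $n_k\ge4$ and $S_k>0$ for every $k$. Let $\Sigma^\dagger$ be diagonal, with $i$th entry $S_k/(n_k-3)$ when $X_i=\xi_k$. Then
\[
E(\beta_{\mathrm{fixed}})=b,\qquad
\Cov(\beta_{\mathrm{fixed}})=(X^tX)^{-1}(X^t\Sigma^\dagger X)(X^tX)^{-1}.
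\]
\end{theorem}

\section{Discussion}\label{se:disc}

The proof shows where the two parts of the sandwich ``meat'' come from. The squared residuals in cell $k$ sum to $n_k(\bar y_k-\xi_kb)^2+S_k$. The gamma weight supplies the first term exactly, and the uncertainty in $\phi_k$ supplies the second up to a bounded error. The extra half order of accuracy comes from the third central moment of the gamma weight, which has order $n$ rather than $n^{3/2}$.

We use moments of high order, but they are posterior moments, in which the data enter only through $n_k$, $\bar y_k$ and $S_k$. This is why two moments of $y$ suffice. The constants in our bounds depend on the design, which has a fixed number of cells. We make no claim about a growing number of cells or about the spline priors that SRL propose for continuous covariates.

\section*{Supplement: proofs of theorems}

\subsection*{Proof of Theorem~\ref{th:main}}

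By the strong law, $n_k/n$, $\bar y_k$ and $S_k/n_k$ converge almost surely to the true cell probabilities, means and variances. Fix a sequence of observations for which they do, and take $n$ large. Then $X^tX/n$ has a positive definite limit and $b$ converges, so
\[
r_k:=\bar y_k-\xi_kb=O(1),\qquad a_k:=(X^tX)^{-1}\xi_k^t=O(n^{-1}).
\]
Grouping the squared residuals by cell gives
\begin{equation}\label{eq:V}
V=\sum_k(n_kr_k^2+S_k)\,a_ka_k^t.
\end{equation}

\paragraph{The identity.}
Put
\[
\delta=\beta-b,\qquad d_k=g_k-n_k,\qquad z_k=d_kr_k+g_k\eps_k,\qquad G=\sum_kg_k\xi_k^t\xi_k.
\]
The normal equations for $\beta$ and $b$ are $\sum_kg_k\xi_k^t(r_k+\eps_k-\xi_k\delta)=0$ and $\sum_kn_k\xi_k^tr_k=0$. Their difference is $G\delta=\sum_kz_k\xi_k^t$. Since $G=X^tX+\sum_kd_k\xi_k^t\xi_k$, multiplying by $(X^tX)^{-1}$ gives
\begin{equation}\label{eq:id}
\delta=L-J\delta,\qquad\text{where}\quad L=\sum_kz_ka_k,\quad J=\sum_kd_ka_k\xi_k.
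\end{equation}

\paragraph{Orders of magnitude.}
Write $Z_n=O_*(c_n)$ if $\limsup_nE\|Z_n/c_n\|^q<\infty$ for every positive integer $q$. By the Minkowski and Cauchy--Schwarz inequalities, these orders add and multiply in the usual way. Also, $Z_n=O_*(c_n)$ implies $E(Z_n)=O(c_n)$.

For a gamma variate $g$ with shape $s\to\infty$,
\[
E(g^{-q})=\frac1{(s-1)\cdots(s-q)},\qquad
E\,e^{\pm(g-s)/\sqrt s}=e^{\mp\sqrt s}\bigl(1\mp s^{-1/2}\bigr)^{-s}\to e^{1/2},
\]
so $1/g=O_*(s^{-1})$ and $g-s=O_*(s^{1/2})$. Applying this to $g_k$ and $h_k$ in \eqref{eq:draw}, we find that $\eps_k=O_*(n^{-1/2})$ and that $d_k$ and $z_k$ are $O_*(n^{1/2})$. Moreover, $G-(\min_kg_k)\sum_k\xi_k^t\xi_k$ is positive semidefinite, so $\|G^{-1}\|\le C\sum_k1/g_k=O_*(n^{-1})$ for a constant $C$. Thus $L$, $J$ and $\delta=G^{-1}\sum_kz_k\xi_k^t$ are all $O_*(n^{-1/2})$.

Substituting \eqref{eq:id} into itself now gives $\delta=L-JL+J^2\delta=L-JL+O_*(n^{-3/2})$, and hence
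\begin{equation}\label{eq:square}
\delta\delta^t=LL^t-JLL^t-(JLL^t)^t+O_*(n^{-2}).
\end{equation}

\paragraph{Two moments.}
The gamma distribution has $E(d_k^2)=n_k$, $E(d_k^3)=2n_k$, $E(g_k^2)=n_k(n_k+1)$ and $E(d_kg_k^2)=2n_k(n_k+1)$. Since $\eps_k$ is independent of $g_k$, equation~\eqref{eq:eps} yields
\[
v_k:=E(z_k^2)=n_kr_k^2+\frac{n_k+1}{n_k-3}\,S_k=n_kr_k^2+S_k+O(1),\qquad
E(d_kz_k^2)=2v_k=O(n).
\]
The pairs $(d_k,z_k)$ are independent and have mean zero. Therefore $E(z_kz_l)$ and $E(d_kz_lz_{l'})$ vanish unless all their indices agree. Using \eqref{eq:V} and $a_k=O(n^{-1})$, we obtain
\begin{equation}\label{eq:moments}
\begin{aligned}
E(LL^t)&=\sum_kv_k\,a_ka_k^t=V+O(n^{-2}),\\
E(JLL^t)&=\sum_k2v_k\,(\xi_ka_k)\,a_ka_k^t=O(n^{-2}).
\end{aligned}
\end{equation}

\paragraph{Conclusion.}
Since $E(L)=0$, equation~\eqref{eq:id} gives $E(\delta)=-E(J\delta)=O(n^{-1})$, which is \eqref{eq:mean}. By \eqref{eq:square} and \eqref{eq:moments},
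\[
\Cov(\beta)=E(\delta\delta^t)-E(\delta)E(\delta)^t=V+O(n^{-2}),
\]
which is \eqref{eq:cov}. Finally, $\sum_kn_ka_ka_k^t=(X^tX)^{-1}$, so \eqref{eq:V} gives
\[
V_{jj}\ge\min_k(S_k/n_k)\,\{(X^tX)^{-1}\}_{jj}\ge c/n
\]
for some $c>0$. Hence $|\sh_{\beta_j}-V_{jj}^{1/2}|\le|\sh_{\beta_j}^2-V_{jj}|/V_{jj}^{1/2}=O(n^{-3/2})$, which is \eqref{eq:sd}. \qed

\subsection*{Proof of Theorem~\ref{th:constant}}

Once the posterior is given by \eqref{eq:draw}, the preceding proof uses nonzero variances only to bound $V_{jj}$ from below. So \eqref{eq:mean} and \eqref{eq:cov} still hold, and $|\sh_{\beta_j}-V_{jj}^{1/2}|\le|\sh_{\beta_j}^2-V_{jj}|^{1/2}=O(n^{-1})$.

For the example, let $x=(1,u)$, with $(u,y)$ uniform on the four points $(\pm1,0)$ and $(0,\pm1)$. Label the cells $-,0,+$ according to $u$. The partial sums of $(u_i,Y_i)$ form a simple random walk in the plane, which almost surely returns to the origin infinitely often [P\'olya (1921)]. At a large return time $n$ we have $n_+=n_-$, $\bar y_0=0$, $S_0=n_0$ and $b=0$. The matrix $X^tX$ is diagonal and every $u_iY_i$ is zero, so $V_{22}=0$.

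In the posterior $\phi_\pm=0$, so the slope is
\[
\beta_2=-\frac{\lambda_0(\lambda_+-\lambda_-)}{\Var_\lambda(u)}\,\phi_0,\qquad 0<\Var_\lambda(u)\le1.
\]
Here $\phi_0$ is independent of $\lambda$, with mean zero and variance $1/(n_0-3)$. The Dirichlet moment formula, with $n_0/n\to1/2$ and $n_+/n\to1/4$, gives
\[
\sh_{\beta_2}^2\ge\frac{E\{\lambda_0^2(\lambda_+-\lambda_-)^2\}}{n_0-3}
=\frac{2n_+n_0(n_0+1)}{n(n+1)(n+2)(n+3)(n_0-3)}\sim\frac1{4n^2}
\]
along the return times. Thus $\limsup_n n(\sh_{\beta_2}-V_{22}^{1/2})\ge1/2$. \qed

\subsection*{Proof of Theorem~\ref{th:fixed}}

Set $g_k=n_k$ in the algebraic identity \eqref{eq:id}. Then $J=0$ and $\beta_{\mathrm{fixed}}-b=\sum_kn_k\eps_ka_k$. By \eqref{eq:eps}, this has mean zero and covariance $\sum_k\{n_kS_k/(n_k-3)\}\,a_ka_k^t$, which is the stated matrix. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
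\item Bose, A. and Chatterjee, S. (2002). Comparison of bootstrap and jackknife variance estimators in linear regression: Second order results. \emph{Statist. Sinica} \textbf{12} 575--598.
\item Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. \emph{Ann. Statist.} \textbf{33} 414--436.
\item Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. In \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} \textbf{1} 221--233.
\item Lancaster, T. (2006). A note on bootstraps and robustness. Cemmap Working Paper CWP04/06. First circulated in 2003.
\item Li, K. and Rice, K. (2024). A Bayesian ``sandwich'' for variance estimation. \emph{Statist. Sci.} \textbf{39} 589--600.
\item Nagar, A. L. (1959). The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. \emph{Econometrica} \textbf{27} 575--595.
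\item Poirier, D. J. (2011). Bayesian interpretations of heteroskedastic consistent covariance estimators using the informed Bayesian bootstrap. \emph{Econometric Rev.} \textbf{30} 457--468.
\item P\'olya, G. (1921). \"Uber eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Stra{\ss}ennetz. \emph{Math. Ann.} \textbf{84} 149--160.
\item Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} \textbf{9} 130--134.
\item Szpiro, A. A., Rice, K. M. and Lumley, T. (2010). Model-robust regression and a Bayesian ``sandwich'' estimator. \emph{Ann. Appl. Statist.} \textbf{4} 2099--2113. arXiv:1101.1402.
\item Taddy, M., Gardner, M., Chen, L. and Draper, D. (2016). A nonparametric Bayesian analysis of heterogeneous treatment effects in digital experimentation. \emph{J. Bus. Econom. Statist.} \textbf{34} 661--672. arXiv:1412.8563.
\item White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} \textbf{48} 817--838.
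\end{list}

\end{document}
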